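# The Energy Cost of Federated Noisy Model Update Tracking: A Lower Bound for All Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FedNMUT method of Chellapandi et al. minimizes a smooth non-convex objective over noisy channels, with a noise term of order $1/\sqrt T$ after $T$ rounds. We determine how far this can be improved when clients may use arbitrary codes, channel feedback, and unlimited local computation. Consider $n$ clients with $L$-smooth objectives, initial gap $\Delta$, and dissimilarity $\zeta^2\ge L\Delta/\sqrt n$. For small $\epsilon$ and dimension $d=\tilde\Omega(L\Delta/\epsilon^2)$, finding an $\epsilon$-stationary point requires transmit energy $\Omega(\sqrt n\,L\Delta/\epsilon^2)$, in units of the noise variance. Uncoded update tracking attains this on the fully connected network, whereas a ring requires $\Omega(n\min\{L\Delta,\zeta^2\}/\epsilon^2)$. For noiseless protocols, the same proof gives a lower bound of $\Omega(d\sqrt n\,L\Delta/\epsilon^2)$ bits.

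## I. Introduction

### A. Motivation

FedNMUT [1] extends Global Update Tracking [2] to noisy links. A client broadcasts a vector, and both the client and its neighbors observe that vector plus noise. The convergence theorem in [1] charges $\mathcal O(\bar D^2/\sqrt T)$ for noise of average variance $\bar D^2$.

The model does not limit the size of a message, so amplification alone makes this term arbitrarily small. The question is therefore how much accuracy a given transmit energy can buy. A full answer must cover more than gradient methods. The sender sees the noise and can use feedback codes, and it owns its objective and can transmit any information about it.

### B. Literature Overview

MARINA [3] and DASHA [4] find a stationary point after the clients send $\mathcal O(nd+d\sqrt n\,L\Delta/\epsilon^2)$ coordinates. Lower bounds for compressed non-convex optimization [6]–[9] build on the chain of Carmon et al. [5]. They restrict the algorithm, typically to zero-respecting updates and prescribed compressors. Such chains give no bound once clients know their objectives, because a client can read off where the chain ends.

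Bounds for unrestricted messages are known for convex optimization [10], [11] and mean estimation [12]. Jha et al. [13] allow general coding of individual stochastic gradients over a Gaussian channel, for convex objectives. Local search and potential games are hard in communication [14], [15], but those results do not give the rate for smooth stationarity. To our knowledge, no bound of order $d/\epsilon^2$ was known for unrestricted protocols, even with two clients.

Several ingredients below are borrowed. The $\sqrt n$ trade-off is familiar from finite-sum oracle bounds [16]. As we recall, spreading each stage over all components appears in [17]. The set-intersection step follows [18], [19], and the passage from a convolution inequality to an entropy inequality follows [20], [21].

### C. Paper's Contributions

The main result, Theorem 1, is a lower bound for every protocol on every topology. Its proof has two new parts.

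- We construct objectives whose stationary points encode the answers to many independent communication problems. Each answer occupies logarithmically many coordinates. Finding it requires a sum of vectors of dimension about $d/2$, and all the problems reuse the same coordinates for that sum.
- We show that these sums remain expensive under arbitrary interaction, although the construction makes the clients' inputs dependent.

Theorem 2 shows that the bound is attained. Its algorithm adapts known tracking recursions to the channel of [1].

## II. Problem Statement, Algorithm, and Assumptions

### A. Problem Statement

There are $n\ge2$ clients. Client $i$ holds $f_i:\mathbb R^d\to\mathbb R$, and $f=\frac1n\sum_if_i$. In round $t$, client $i$ broadcasts $y_i^t\in\mathbb R^d$. The client and its neighbors observe $\tilde y_i^t=y_i^t+\delta_i^t$, where $\mathbb E\|\delta_i^t\|^2=D_{t,i}^2>0$.

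**Definition 1 (Protocol).** A protocol runs for any fixed finite number of rounds. Each message $y_i^t$ and each final model $x_i$ is a measurable function of $f_i$, the observations of client $i$, and a shared random seed. The protocol is *$\epsilon$-accurate with energy $\mathcal E$* if, on every instance satisfying the assumptions below,

$$\mathbb E\|\nabla f(\bar x)\|^2\le\epsilon^2\quad\text{and}\quad\sum_{t,i}\frac{\mathbb E\|y_i^t\|^2}{D_{t,i}^2}\le\mathcal E,\qquad\text{where }\bar x=\frac1n\sum_ix_i .$$

As in [1], no client needs to know $\bar x$. The time-averaged criterion of [1] corresponds to letting the seed select a round.

In a *blackboard protocol*, clients instead write a bounded number of noiseless bits, visible to all. The seed and the earlier bits determine who writes next and when to stop. The cost is the worst-case expected number of bits.

Logarithms are natural, $c$ and $C$ denote positive universal constants, and

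$$\Lambda=L\Delta/\epsilon^2,\qquad Z=\zeta^2/\epsilon^2,\qquad \nu=\min\{n,Z\}.$$

Let $\mathrm{Send}(v,S)$ broadcast $D_{t,i}v/\sqrt S$ and undo the scaling on reception. It delivers $v$ plus noise of variance $S$, at energy $\|v\|^2/S$. Below, $g_i^t$ is a minibatch estimate of $\nabla f_i(x^t)$ with variance at most $\epsilon^2/16$, and $\bar h^t=\frac1n\sum_ih_i^t$.

**Algorithm 1 (Update tracking on the fully connected network).**

1. Set $x^0=0$, $T=\lceil4\Lambda\rceil$, $\mu=1-\nu^{-1/2}$, $V=n\epsilon^2/16$, and $U=\zeta^2+2L\Delta+\epsilon^2$. Set $\gamma=1$ if $Z>n$, and $\gamma=0$ otherwise.
2. Start from $h_i^0=0$. For $l=\max\{0,\lceil\log_2(U/V)\rceil\},\dots,1,0$, add $\mathrm{Send}(g_i^0-h_i^0,\,2^lV)$ to $h_i^0$.
3. For $t=1,\dots,T-1$, set
$$\begin{aligned}x^t&=x^{t-1}-\bar h^{t-1}/L,\\ v_i^t&=g_i^t-\mu g_i^{t-1}-\gamma(1-\mu)h_i^{t-1},\\ h_i^t&=(\mu+\gamma(1-\mu))h_i^{t-1}+\mathrm{Send}(v_i^t,(1-\mu)V).\end{aligned}$$
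4. All clients output $x^t$ for a common uniform $t\in\{0,\dots,T-1\}$.

Gradients enter FedNMUT through the same combination $g_i^t-\mu g_i^{t-1}$, although the theorem in [1] requires $\mu<1/42$. The case $\gamma=1$ is the DASHA recursion [4]. Step 2 is Schalkwijk–Kailath refinement [23].

### B. Assumptions

**Assumption 1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Bounded variance).** Clients can sample unbiased gradients of bounded variance. Only Algorithm 1 uses this. The lower bound holds with exact knowledge of $f_i$.

**Assumption 3 (Noise model).** The $\delta_i^t$ are independent and centered, with known variances. For lower bounds we take $\delta_i^t\sim\mathcal N(0,D_{t,i}^2I/d)$.

**Assumption 4 (Bounded client dissimilarity).** For all $x$, $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.

## III. Convergence Analysis

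We first build the hard instances and state five lemmas, which are proved in the Appendix.

An instance has $K$ stages, each hiding a key in the intersection of two large sets. Searching for a key directly is too expensive. The alternative is to look it up in a table, at an address given by a sum of $m$ private vectors.

For integers $m,K\ge1$, put

$$q=\lceil d/2\rceil,\quad I_0=mqK,\quad b=800I_0,\quad M=100Kb,\quad p=1+\lceil\log_2(bM)\rceil,\quad r=e^{-81}.$$

Assume $d\ge CK\log^2(2mK)$. Since $p=\mathcal O(\log(2mKd))$, a large enough $C$ gives

$$Kp+q\le d,\qquad 4p\log(400mp)\le q,\qquad 30b^2I_0\le e^q. \tag{1}$$

**Lemma 1.** There are unit vectors $u(s,l)\in\mathbb R^p$, $(s,l)\in[b]\times[M]$, called *keys*, at mutual distance at least $1/2$. There is also a set $\mathcal C\subset\mathbb R^q$ of at most $e^{81q}$ *addresses*, at mutual distance at least $9r$, with the following property. If $a$ is $1/(2\sqrt m)$ times a sum of $m$ independent uniform points of the unit ball, then

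$$\Pr\big(\|a\|\le1,\ \operatorname{dist}(a,\mathcal C)\le r\big)\ge20^{-q}.$$

**Inputs.** Stage $j\in[K]$ consists of maps $\alpha_j,\beta_j:[b]\to[M]$, a table $\tau_j:\mathcal C\to[b]$, and points $X_{1j},\dots,X_{mj}$ of the unit ball in $\mathbb R^q$. Define

$$A_j=\{u(s,\alpha_j(s)):s\in[b]\},\qquad B_j=\{u(s,\beta_j(s)):s\in[b]\},$$

$$a_j=\frac1{2\sqrt m}\sum_{k=1}^mX_{kj},\qquad \mathrm{hint}_j(c)=u\big(\tau_j(c),\beta_j(\tau_j(c))\big)\quad(c\in\mathcal C).$$

There are $m+1$ parties. Party $0$ knows $(\beta,\tau)$. Party $k\ge1$ knows $\alpha$ and $X_k=(X_{kj})_{j\le K}$.

An input is *admissible* if $\|a_j\|\le1$ for all $j$. It is *consistent* if, in addition, each $A_j\cap B_j$ is a single key $u_j$, and some $c_j\in\mathcal C$ satisfies $\|a_j-c_j\|\le r$ and $\mathrm{hint}_j(c_j)=u_j$.

**Objectives.** Write $x=(z_1,\dots,z_K,w)$ with $z_j\in\mathbb R^p$ and $w\in\mathbb R^q$, ignoring leftover coordinates. Fix a smooth nonincreasing $\chi$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$, and $|\chi'|\le2$. Let

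$$\psi(t)=(t-1)_+^2,\qquad \tilde\psi(t)=\int_0^t\psi'(v)\chi(v-3)\,dv,\qquad \theta(v)=(50v-49)_+^2 .$$

For a set $S$ of keys, and with $W_S(0)=0$, define

$$\begin{aligned}
W_S(z)&=2\tilde\psi(\|z\|)\sum_{u\in S}\theta\big(\langle u,z\rangle/\|z\|\big),\\
\lambda_j(x)&=\chi(\|z_j\|-1)\;\chi\Big(3\sum_{l<j}\chi(\|z_l\|-2)^2\Big),\\
H_a(x)&=\langle a_1,w\rangle+\sum_j\lambda_j(x)\,\chi(\|w\|/12)\,\langle a_j-a_1,w\rangle,\\
G(x)&=\sum_j\lambda_j(x)\sum_{c\in\mathcal C}\chi\Big(\frac{\|w-c\|}{2r}\Big)\langle\mathrm{hint}_j(c),z_j\rangle .
\end{aligned}$$

Here $\lambda_j$ selects the first unfinished stage, $H_a$ pulls $w$ to that stage's address, and $G$ pulls $z_j$ toward the key stored there. For constants $\kappa_1,\kappa_2$, set $F=F^0+F^A_a+F^B$, where

$$F^0=3\sum_j\psi(\|z_j\|)+\frac{\kappa_1}2\|w\|^2,\qquad F_a^A=-\sum_jW_{A_j}(z_j)-\kappa_1H_a,\qquad F^B=-\sum_jW_{B_j}(z_j)-\kappa_2G .$$

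Assign $n_0\ge n/5$ clients to party $0$. Divide another $n_1\ge n/5$ clients equally among parties $1,\dots,m$. Client $i$ receives

$$F_i=\begin{cases}F^0+\frac n{n_0}F^B&\text{in party }0,\\[2pt] F^0+\frac n{n_1}F^A_{\sqrt mX_k/2}&\text{in party }k\ge1,\\[2pt] F^0&\text{if unassigned.}\end{cases}$$

Since $F_a^A$ is affine in $a$, we have $\frac1n\sum_iF_i=F$.

**Lemma 2.** There are universal constants $\kappa_1,\kappa_2,\kappa_3,C_1>0$ such that the following hold.

(a) On admissible inputs, each $F_i$ is $C_1\sqrt m$-smooth, and is $C_1$-smooth if $K=1$. Moreover, $F(0)-\inf F\le C_1K$, and $\frac1n\sum_i\|\nabla F_i-\nabla F\|^2\le C_1(m+K)$ everywhere.

(b) On consistent inputs, $\|\nabla F(x)\|\le\kappa_3$ implies $4<\|z_j\|<5$ and $\big\|z_j/\|z_j\|-u_j\big\|<1/5$ for every $j$.

**Definition 2 (Experiment).** An *experiment of cost $I$* assigns to each input a law for a transcript $\Pi$. With respect to one fixed probability measure, this law has a density of the form

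$$\prod_{k=0}^m\phi_k(\Pi,\text{ data of party }k).$$

Its relative entropy from that measure is at most $I$ on every admissible input.

**Lemma 3.** Suppose a protocol uses energy at most $\mathcal E$ on all admissible inputs. Then its seed and noisy broadcasts form an experiment of cost $d\mathcal E/2$. A blackboard protocol using at most $N$ bits in expectation gives an experiment of cost $N\log2$.

**Lemma 4.** Let $X=(X_1,\dots,X_m)$ be bounded, with blocks in $\mathbb R^N$ and finite differential entropy $\mathsf h(X)$. Let $R$ be a product of $m$ densities of bounded support, with $\mathrm{KL}(P_X\|R)<\infty$. Then

$$\mathsf h\Big(\sum_kX_k\Big)\ge\frac{\mathsf h(X)}m+\frac N2\log\frac me-\Big(1-\frac1m\Big)\mathrm{KL}(P_X\|R).$$

**Lemma 5.** Consider an experiment of cost $I_0/2$. Let $\bar x$ be a sum of $m+1$ vectors, each determined by $\Pi$ and one party's data. Then $\mathbb E\|\nabla F(\bar x)\|^2>\kappa_3^2/2$ on some admissible input.

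These lemmas yield the main result.

**Theorem 1 (Lower bound for all protocols).** Let $\Lambda,Z\ge C$ and $d\ge C\Lambda\log^2(n\Lambda)$. On any topology, every $\epsilon$-accurate protocol has

$$\mathcal E\ge c\Big(\nu+\min\{\sqrt\nu\,\Lambda,\ \nu Z\}\Big). \tag{2}$$

Every $\epsilon$-accurate blackboard protocol uses at least $d$ times this many bits.

*Proof.* Put $g=2\epsilon/\kappa_3$. Let $\ell=L/(C_1\sqrt m)$ if $K\ge2$, and $\ell=L/C_1$ if $K=1$. Define

$$f_i(x)=\frac{g^2}{\ell}F_i(\ell x/g).$$

By Lemma 2(a), there is a universal $c_1\in(0,1]$ such that all admissible inputs satisfy Assumptions 1 and 4, provided

$$m,K\le c_1Z,\qquad c_1\Lambda\ge1,\qquad\text{and either }K=1\text{ or }\sqrt m\,K\le c_1\Lambda .$$

These conditions hold for

$$m=\lfloor\min\{n/2,\,c_1Z\}\rfloor,\qquad K=\max\big\{1,\lfloor c_1\min\{\Lambda/\sqrt m,\,Z\}\rfloor\big\}.$$

Condition (1) holds because $K\le\Lambda$ and $m\le n$. Give each party $k\ge1$ exactly $\lfloor n/(2m)\rfloor$ clients, and give the rest to party $0$.

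If $d\mathcal E/2\le I_0/2$, Lemmas 3 and 5 give an instance with $\mathbb E\|\nabla f(\bar x)\|^2>g^2\kappa_3^2/2=2\epsilon^2$. Hence $\mathcal E>I_0/d\ge mK/2$. In the same way, a blackboard protocol needs more than $dmK/4$ bits. Since $m=\Theta(\nu)$ and $K=\Theta(1+\min\{\Lambda/\sqrt\nu,Z\})$, this proves (2). ∎

**Theorem 2 (Energy of update tracking).** If $\Lambda,Z\ge1$, Algorithm 1 is $\epsilon$-accurate in every dimension. It uses $\mathcal O(\Lambda+\log(1+Z/n))$ rounds and energy

$$\mathcal O\big(\sqrt\nu\,\Lambda+n\log(1+Z/n)\big).$$

*Proof.* Let $e_i^t=h_i^t-g_i^t$. The error $e_i^0$ is the last noise of Step 2 and has variance $V$. Afterwards, $e_i^t$ equals $\mu e_i^{t-1}$ plus fresh noise of variance $(1-\mu)V$. The errors are therefore centered and independent across clients, with $\mathbb E\|e_i^t\|^2\le V$. Consequently,

$$\mathbb E\|\bar h^t-\nabla f(x^t)\|^2\le2V/n+2\epsilon^2/16=\epsilon^2/4 .$$

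Smoothness gives

$$f(x^t-\bar h^t/L)\le f(x^t)-\frac{\|\nabla f(x^t)\|^2}{2L}+\frac{\|\bar h^t-\nabla f(x^t)\|^2}{2L}.$$

Summing over $t$ yields $\frac1T\sum_t\mathbb E\|\nabla f(x^t)\|^2\le3\epsilon^2/4$, and hence $\frac1T\sum_t\mathbb E\|\bar h^t\|^2\le2\epsilon^2$.

Next, write $v_i^t=(g_i^t-g_i^{t-1})+(1-\mu)(g_i^{t-1}-\gamma h_i^{t-1})$. The first term has mean square at most $3\mathbb E\|\bar h^{t-1}\|^2+\epsilon^2$. If $\gamma=1$, the second has mean square at most $V/n$. If $\gamma=0$, its mean square averaged over clients is at most $(\zeta^2+\mathbb E\|\nabla f(x^{t-1})\|^2+\epsilon^2)/Z$. Thus $\sum_{t,i}\mathbb E\|v_i^t\|^2=\mathcal O(nT\epsilon^2)$. Dividing by $(1-\mu)V$ shows that Step 3 costs $\mathcal O(\sqrt\nu\Lambda)$.

Finally, $\frac1n\sum_i\mathbb E\|g_i^0\|^2\le U$. The first pass of Step 2 costs at most $n\min\{1,U/V\}$, and each later pass costs $2n$. The total is $\mathcal O(n\log(1+U/V))=\mathcal O(\Lambda+n\log(1+Z/n))$. ∎

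For large networks with $n\ge Z\ge\Lambda^{2/3}$, the two theorems match at $\Theta(\zeta^2/\epsilon^2+\zeta L\Delta/\epsilon^3)$. For a fixed network, they give the following.

**Corollary 1 (Fully connected topology).** Fix $n,L,\Delta,\zeta$ with $\zeta^2\ge L\Delta/\sqrt n$. For all sufficiently small $\epsilon$, and $d$ as in Theorem 1, the optimal energy is $\Theta(\sqrt n\,L\Delta/\epsilon^2)$. If $D_{t,i}=D$ and the average power per broadcast is limited to $P\le D^2/\sqrt n$, the optimal number of rounds is

$$\Theta\Big(\frac{L\Delta D^2}{\sqrt n\,P\,\epsilon^2}\Big).$$

*Proof.* For small $\epsilon$, we have $\nu=n$, $nZ\ge\sqrt n\Lambda$, and $n\log(1+Z/n)\le\sqrt n\Lambda$. This gives the first claim. A run of $T$ rounds has energy budget $nTP/D^2$, which gives the lower bound on $T$. Padding Algorithm 1 with silent rounds attains it. ∎

In this regime, the $1/\sqrt T$ noise term of [1] improves to $L\Delta D^2/(\sqrt n\,PT)$ and no further. In particular, the best speedup in rounds is $\sqrt n$, rather than linear in $n$.

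**Corollary 2 (Ring topology).** Under the hypotheses of Theorem 1, a ring with $n\ge16$ requires $\mathcal E\ge cn\min\{\Lambda,Z\}$.

*Proof.* Take $m=1$ and $K=\lfloor c_1\min\{\Lambda,Z\}\rfloor$, with the same scaling. Assign the two parties to arcs of $k=\lfloor n/4\rfloor$ clients, separated by two gaps of at least $k$ unassigned clients each.

Cut one uniformly random edge in each gap, and let each party simulate its side. Record only the broadcasts of the endpoints of the cut edges. Put the choice of edges and the channel noise of all other clients into the seed.

Each client is an endpoint with probability at most $2/k$, independently of the run. The proof of Lemma 3 therefore gives an experiment of cost $d\mathcal E/k$. Lemma 5 forces $\mathcal E>kK/4$. ∎

## IV. Summary and Conclusions

Under the conditions of Corollary 1, uncoded update tracking with $\mu=1-1/\sqrt n$ is energy-optimal up to a constant factor among all protocols. Topology matters once energy is counted: for $\zeta^2\ge L\Delta$, a ring costs a further factor $\Omega(\sqrt n)$. The bit bound also shows that MARINA and DASHA are optimal in the regime of Corollary 1, up to the number of bits per coordinate.

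The bounds do not match when $\zeta^2\ll L\Delta/\sqrt\nu$, or when the logarithmic term of Theorem 2 dominates with $Z\gg n$. We give no matching algorithm for sparse graphs and no bound in low dimension. The lower-bound constants are universal but very small, and we report no experiments.

## References

[1] V. P. Chellapandi, A. Upadhyay, A. Hashemi, S. H. Żak, "FedNMUT—Federated noisy model update tracking convergence analysis," arXiv:2403.13247.

[2] S. A. Aketi, A. Hashemi, K. Roy, "Global update tracking: A decentralized learning algorithm for heterogeneous data," NeurIPS, 2023.

[3] E. Gorbunov, K. Burlachenko, Z. Li, P. Richtárik, "MARINA: Faster non-convex distributed learning with compression," ICML, 2021.

[4] A. Tyurin, P. Richtárik, "DASHA: Distributed nonconvex optimization with communication compression and optimal oracle complexity," ICLR, 2023.

[5] Y. Carmon, J. Duchi, O. Hinder, A. Sidford, "Lower bounds for finding stationary points I," Math. Program., 2020.

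[6] X. Huang, Y. Chen, W. Yin, K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," NeurIPS, 2022.

[7] K. Gruntkowska, A. Tyurin, P. Richtárik, "Improving the worst-case bidirectional communication complexity for nonconvex distributed optimization under function similarity," arXiv:2402.06412.

[8] A. Tyurin, "Proving the limited scalability of centralized distributed optimization via a new lower bound construction," arXiv:2506.23836.

[9] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735.

[10] J. Tsitsiklis, Z.-Q. Luo, "Communication complexity of convex optimization," J. Complexity, 1987.

[11] D. Alistarh, J. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222.

[12] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," STOC, 2016.

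[13] S. Jha, P. Mayekar, H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222.

[14] Y. Babichenko, S. Dobzinski, N. Nisan, "The communication complexity of local search," STOC, 2019.

[15] Y. Babichenko, A. Rubinstein, "Communication complexity of Nash equilibrium in potential games," FOCS, 2020.

[16] C. Fang, C. J. Li, Z. Lin, T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," NeurIPS, 2018.

[17] Y. Peng, Z. Tang, W. Jia, preprint on "dense weak hiding" for finite sums under individual smoothness, 2026 (cited from memory).

[18] L. Babai, P. Frankl, J. Simon, "Complexity classes in communication complexity theory," FOCS, 1986.

[19] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar, "An information statistics approach to data stream and communication complexity," J. Comput. Syst. Sci., 2004.

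[20] E. Lieb, "Proof of an entropy conjecture of Wehrl," Commun. Math. Phys., 1978.

[21] E. Carlen, D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities," Geom. Funct. Anal., 2009.

[22] W. Beckner, "Inequalities in Fourier analysis," Ann. of Math., 1975.

[23] J. Schalkwijk, T. Kailath, "A coding scheme for additive noise channels with feedback I," IEEE Trans. Inf. Theory, 1966.

## Appendix

### A. Background Results

Beckner's inequality [22] states the following for the Fourier transform with kernel $e^{-2\pi i\langle x,\xi\rangle}$ on $\mathbb R^N$. If $1<s\le2$ and $1/s+1/s'=1$, then

$$\|\hat\varphi\|_{s'}\le\big(s^{1/s}/s'^{1/s'}\big)^{N/2}\|\varphi\|_s. \tag{3}$$

Mutual information is at most the average relative entropy from any fixed reference law. So, in an experiment of cost $I$, any random admissible input has mutual information at most $I$ with $\Pi$. By the chain rule, the same bound holds for one part of the input conditioned on another.

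We also use Pinsker's inequality and *superadditivity*: the relative entropy from a product measure is at least the sum of the relative entropies of the marginals.

### B. Technical Results

**Proof of Lemma 1.** By volume, a maximal $1/2$-separated subset of the unit ball in $\mathbb R^{p-1}$ has at least $2^{p-1}\ge bM$ points. Lifting them to the upper hemisphere gives the keys.

A maximal $9r$-separated subset of the unit ball in $\mathbb R^q$ has at most $(1+2/(9r))^q\le r^{-q}$ points. Every point of the ball is within $9r$ of this set. Translate the set by a uniform vector from the ball of radius $10r$. Each fixed point of the unit ball is then within $r$ of the translate with probability at least $10^{-q}$.

Since $\mathbb E\|a\|^2\le1/4$, we have $\Pr(\|a\|\le1)\ge3/4$. Some translate therefore achieves probability at least $\frac34 10^{-q}\ge20^{-q}$. ∎

**Proof of Lemma 2.**

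*Part (a).* For $z\ne0$, write $\hat z=z/\|z\|$. The factor $\theta(\langle u,\hat z\rangle)$ is nonzero exactly on the *cap* $\|\hat z-u\|<1/5$. These caps have disjoint closures, and $W_S$ vanishes on the unit ball. Thus $W_S$, its gradient, and the Lipschitz constant of its gradient are universally bounded.

On the support of $\lambda_j$, we have $\|z_j\|\le3$ and $\Sigma_j:=\sum_{l<j}\chi(\|z_l\|-2)^2\le2/3$. The second condition forces $\|z_l\|>3$ for all $l<j$, so the supports are pairwise disjoint. Also, $\|\nabla\Sigma_j\|^2\le16\Sigma_j$, and $\nabla^2\Sigma_j$ is block diagonal with bounded blocks. Hence the first two derivatives of $\lambda_j$ are universally bounded.

The bumps around distinct addresses also have disjoint supports. So there is a universal $C_0\ge1$ with

$$|G|,\ \|\nabla G\|,\ \|\nabla^2G\|\le C_0,\qquad \|\nabla H_a\|,\ \|\nabla^2H_a\|\le C_0\max_j\|a_j\| .$$

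Choose

$$\kappa_1=\frac1{4C_0},\qquad\kappa_2=\min\Big\{10^{-4},\frac{r\kappa_1}{4C_0}\Big\},\qquad\kappa_3=\frac{\kappa_2}{40}.$$

The $\psi$ and $W$ terms act on separate blocks for different $j$, and $H_a$ is linear when $K=1$. This gives the smoothness claims. It also gives $\|\nabla F_i-\nabla F^0\|\le C(\sqrt K+\sqrt m)$, which bounds the dissimilarity. Finally, $F(0)=0$ and $\frac12\|w\|^2-H_a\ge-C$ on admissible inputs, so $F\ge-CK$.

*Part (b), one block.* Fix $j$ and put $u=u_j$ and

$$V_j(z)=3\psi(\|z\|)-W_{A_j}(z)-W_{B_j}(z),\qquad t=\|z\|,\qquad v=\langle u,\hat z\rangle .$$

Outside the cap of $u$, at most one summand of $W_{A_j}+W_{B_j}$ is nonzero. There, for $t>1$, the radial derivative of $V_j$ is at least $3\psi'-2\tilde\psi'\ge2(t-1)$. The tangential gradient has norm at most $200(t-1)^2$.

Inside the cap of $u$, for $1<t\le4$, the radial derivative and tangential gradient are

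$$\psi'(t)\,(3-4\theta(v))\qquad\text{and}\qquad-\frac{4\psi(t)\theta'(v)}t\,(u-v\hat z). \tag{4}$$

If $0<\theta(v)\le7/8$, then $\|u-v\hat z\|=\sqrt{1-v^2}\ge1/20$. We deduce two facts.

**(i)** *If $\|\nabla V_j(z)\|<1$, then either $t<2$, or $4<t<5$ and $\hat z$ lies in the cap of $u$.*

Let $t\ge2$. If $t\ge5$, or if $\hat z$ is outside the cap, the radial derivative is at least $2$. Inside the cap with $t\le4$, its absolute value is at least $1$ unless $\theta(v)\in[5/8,7/8]$. In that case $\theta'(v)\ge70$, and the tangential gradient in (4) has norm at least $2\cdot70/20>1$.

**(ii)** *If $t\le2$, then $\|\nabla V_j(z)-\kappa_2u\|\ge\kappa_2/20$.*

For $t\le1$, we have $\nabla V_j=0$. For $t>1$, there are four cases.

- If $\theta(v)\ge3/4$, the radial component is at most $-\kappa_2v\le-0.98\kappa_2$.
- If $0<\theta(v)<3/4$, both tangential contributions point along $-(u-v\hat z)$. Their sum has norm at least $\kappa_2/20$.
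- Outside the cap with $t-1\ge\kappa_2$, the radial component is at least $\kappa_2$.
- Outside the cap with $t-1<\kappa_2$, the gradient $\nabla V_j$ lies within $200\kappa_2^2\le0.02\kappa_2$ of the ray $\mathbb R_+\hat z$. Since $v\le0.98$, the point $\kappa_2u$ is at distance at least $0.19\kappa_2$ from that ray.

*Part (b), all blocks.* Suppose $\|\nabla F(x)\|\le\kappa_3$. Then $\|\nabla V_j(z_j)\|\le\kappa_3+C_0(\kappa_1+\kappa_2)<1$ for every $j$, so (i) applies to every block.

Suppose some block has norm below $2$, and let $j$ be the first. Near $x$, we have $\lambda_j=1$, and the other selectors vanish. Thus $\|\nabla_wH_a\|\le11$, and $\nabla_wH_a=a_j$ if $\|w\|\le12$. It follows that

$$\min\{1,\|w-a_j\|\}\le\|w-\nabla_wH_a\|\le\frac{\kappa_3+C_0\kappa_2}{\kappa_1}<r .$$

Hence $\|w-c_j\|<2r$, and consistency gives $\nabla_{z_j}F=\nabla V_j(z_j)-\kappa_2u_j$. By (ii), this vector has norm greater than $\kappa_3$, a contradiction. Every block therefore satisfies the second alternative of (i). ∎

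**Proof of Lemma 3.** As reference, take the law of the seed together with pure channel noise. The transcript has density

$$\prod_i\prod_t\exp\Big(\frac d{D_{t,i}^2}\big(\langle y_i^t,\tilde y_i^t\rangle-\tfrac12\|y_i^t\|^2\big)\Big).$$

The factor of client $i$ depends only on the transcript and $f_i$, so the factors can be grouped by party. The expected logarithm is $\frac d2\sum_{t,i}\mathbb E\|y_i^t\|^2/D_{t,i}^2$.

For a blackboard protocol with a fixed seed, the complete transcripts are prefix-free. Give a transcript $\pi$ reference mass $2^{-|\pi|}$, and put any remaining mass on a dummy symbol. The density is $2^{|\pi|}$ times a product of one indicator per client. Its expected logarithm is $\mathbb E|\Pi|\log2$. ∎

**Proof of Lemma 4.** The case $m=1$ is immediate. For $m\ge2$, let $\rho_k$ be the factors of $R$, and put $\varphi_k=\rho_k^{1-1/m}$ and $s=m/(m-1)$. Each $\varphi_k$ is integrable, and $\|\varphi_k\|_s=1$. Fourier inversion, Hölder's inequality, and (3) give

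$$\|\varphi_1*\dots*\varphi_m\|_\infty\le\prod_k\|\hat\varphi_k\|_m\le(s^{m-1}/m)^{N/2}\le(e/m)^{N/2}.$$

Let $\rho_X$ and $\rho_\Sigma$ be the densities of $X$ and $\Sigma=\sum_kX_k$. Then

$$\mathbb E\,\frac{\rho_\Sigma(\Sigma)\prod_k\varphi_k(X_k)}{\rho_X(X)}\le\int\rho_\Sigma\cdot(\varphi_1*\dots*\varphi_m)\le(e/m)^{N/2}.$$

By Jensen's inequality,

$$-\mathsf h(\Sigma)-\Big(1-\frac1m\Big)\big(\mathsf h(X)+\mathrm{KL}(P_X\|R)\big)+\mathsf h(X)\le\frac N2\log\frac em .$$

Rearranging proves the lemma. ∎

**Proof of Lemma 5.**

*Step 1: Make the answer public.* Each party rounds the $Kp$ key coordinates of its summand of $\bar x$ to multiples of $1/(20mp)$. It appends them, modulo $20$, to the transcript. With a uniform reference law on these symbols, the density keeps its product form. The cost grows by $(m+1)Kp\log(400mp)$, which is at most $I_0/2$ by (1). From now on, $\Pi$ denotes this experiment of cost $I_0$.

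Add the appended vectors modulo $20$, with representatives in $[-10,10)$, to obtain blocks $\tilde z_j$. Let $\hat u_j$ be a key maximizing $\langle u,\tilde z_j\rangle$.

Suppose the input is consistent and $\|\nabla F(\bar x)\|\le\kappa_3$. By Lemma 2(b), the blocks $z_j$ of $\bar x$ have norm below $5$, so $\|\tilde z_j-z_j\|\le1/20$. Then $\tilde z_j/\|z_j\|$ is within $1/5+1/80<1/4$ of $u_j$. Hence $\hat u_j=u_j$ for every $j$.

*Step 2: Choose the input law.* Under a law $Q$, draw the stages independently, as follows.

- Draw $(s_j,l_j)$ uniformly from $[b]\times[M]$, and put $u_j=u(s_j,l_j)$.
- Draw $\alpha_j,\beta_j$ uniformly subject to $\alpha_j(s_j)=\beta_j(s_j)=l_j$.
- Draw $\tau_j$ and all the $X_{kj}$ independently and uniformly.

Let $E_j$ be the event that $\|a_j\|\le1$ and $a_j$ is within $r$ of an address. This address $c_j$ is unique. Let $P$ be $Q$ conditioned on $E_j$ and $\tau_j(c_j)=s_j$ for all $j$. Both laws extend to $\Pi$ through the experiment. By Lemma 1 and (1),

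$$\Gamma:=\mathrm{KL}(P\|Q)\le K(q\log20+\log b)\le4qK .$$

Under $P$, the input is admissible. It is consistent unless some $\alpha_j$ and $\beta_j$ agree at a second point, which has probability at most $Kb/M=0.01$.

*Step 3: Some address remains uncertain.* Let $Y$ collect $\alpha,\beta,\tau$ and all the $s_j$, and let $X=(X_1,\dots,X_m)$. Under $Q$, the blocks $X_k$ are independent given $(Y,\Pi)$, because the transcript density factorizes. The chain rule gives

$$\mathbb E_P\,\mathrm{KL}(P_{X|Y,\Pi}\|Q_{X|Y,\Pi})\le\Gamma,\qquad \mathbb E_P\,\mathrm{KL}(P_{X|Y}\|Q_X)\le\Gamma .$$

Let $\omega$ be the volume of the unit ball in $\mathbb R^q$. With entropies taken under $P$, the second inequality and $I(X;\Pi\mid Y)\le I_0$ imply

$$\mathsf h(X\mid Y,\Pi)\ge mK\log\omega-\Gamma-I_0 .$$

Apply Lemma 4 conditionally on $(Y,\Pi)$, with $R=Q_{X|Y,\Pi}$ and $N=qK$. For $a=\sum_kX_k/(2\sqrt m)$, we obtain

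$$\mathsf h(a\mid Y,\Pi)\ge K\log\omega-\Gamma-\frac{I_0}m-\frac{qK}2\log(4e)\ge K\log\omega-7qK .$$

Given $c_1,\dots,c_K$, the vector $a$ lies in a set of volume $(\omega e^{-81q})^K$. Therefore $H(c_1,\dots,c_K\mid Y,\Pi)\ge74qK$. Fix a stage $j$ with

$$H(c_j\mid Y,\Pi)\ge74q. \tag{5}$$

*Step 4: Remove the hint of stage $j$.* Define $P'$ like $P$, but without the condition $\tau_j(c_j)=s_j$. Under $P'$, the table $\tau_j$ is uniform and independent of all other input variables, which we denote by $O$. Thus

$$\frac{dP}{dP'}=b\,\mathbf 1\{\tau_j(c_j)=s_j\}. \tag{6}$$

Let $\varrho$ be the law of $\tau_j$ given $(O,\Pi)$ under $P'$. It is proportional to party $0$'s factor $\phi_0$, so it depends only on $\Pi$, $\beta$, and the other tables. The list

$$\mathcal L=\{c\in\mathcal C:\ \varrho(\tau_j(c)=s_j)>2/b\}$$

is therefore determined by $(Y,\Pi)$, and also by $(O,\Pi)$.

Each address in $\mathcal L$ contributes at least $(2\log2-1)/b\ge1/(3b)$ to the sum of the marginal relative entropies of $\varrho$ from uniform. Superadditivity gives

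$$\mathbb E_{P'}|\mathcal L|\le3b\,I_{P'}(\tau_j;\Pi\mid O)\le3bI_0 .$$

By (6), $\mathbb E_P|\mathcal L|\le3b^2I_0$. Markov's inequality and (1) then give $P(|\mathcal L|>e^q)\le0.1$.

Let $\eta=P(c_j\in\mathcal L,\ |\mathcal L|\le e^q)$. Conditioning in (5) on whether this event occurs gives

$$74q\le\log2+\eta q+(1-\eta)\,81q .$$

Hence $\eta\le0.1$, and $P(c_j\in\mathcal L)\le0.2$. Using (6) again,

$$\begin{aligned}P(\hat u_j=u_j)&\le0.2+b\,\mathbb E_{P'}\big[\mathbf 1\{\hat u_j=u_j,\ c_j\notin\mathcal L\}\,\varrho(\tau_j(c_j)=s_j)\big]\\&\le0.2+2P'(\hat u_j=u_j).\end{aligned} \tag{7}$$

*Step 5: Without its hint, the key is not found.* Under $P'$, the variables $(\alpha_j,\beta_j,s_j,l_j)$ are independent of all other input variables. Fix those other variables.

Let $R$ be the law obtained by drawing $\alpha_j$ and $\beta_j$ independently and uniformly instead. These inputs are still admissible. Since the density factorizes, $\alpha_j$ and $\beta_j$ remain independent given $\Pi$ under $R$. Put

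$$\xi=M\,R(\alpha_j(s)=l\mid\Pi),\qquad \xi'=M\,R(\beta_j(s)=l\mid\Pi).$$

By Bayes' rule, the $P'$-law of $(s_j,l_j,\Pi)$ has density $\xi\xi'$ with respect to $R^*=\mathrm{Uniform}([b]\times[M])\otimes R_\Pi$. Pinsker's inequality, Jensen's inequality, and superadditivity give

$$\mathbb E_{R^*}(1-\xi)_+\le\Big(\frac1{2b}\sum_sI_R(\alpha_j(s);\Pi)\Big)^{1/2}\le\sqrt{\frac{I_0}{2b}}=\frac1{40},$$

and the same bound holds for $\xi'$. Since $(1-\xi\xi')_+\le(1-\xi)_++(1-\xi')_+$, the two laws are within $1/20$ in total variation. Under $R^*$, the guess $\hat u_j$ is correct with probability $1/(bM)$. Therefore $P'(\hat u_j=u_j)\le0.1$.

By (7), $P(\hat u_j=u_j)\le0.4$. Steps 1 and 2 now give $P(\|\nabla F(\bar x)\|\le\kappa_3)\le0.41$. Thus $\mathbb E_P\|\nabla F(\bar x)\|^2>\kappa_3^2/2$, and some admissible input satisfies the same inequality. ∎
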